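\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\journal{}

\begin{document}

\begin{frontmatter}
\title{Total variation convergence of marked point processes generated by crossings of multivariate Stein processes.\\ Optimal rates and applications to neural networks.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the marked point process of threshold crossings of a multivariate Stein process whose components are reset after each crossing. Tamborrino, Sacerdote and Jacobsen showed that it converges weakly to the crossing process of the Ornstein--Uhlenbeck limit. For a positive definite limit covariance, we prove convergence in total variation and give its rate. Let $\delta$ be the largest jump size plus the errors in the mean input, the covariance and the initial value. On $[0,T]$, the laws of the labeled crossing times are at distance $O((1+T)\delta)$. If the positions at the crossing times are also recorded, the distance is $O((1+T)\delta^{\lambda/3})$, where $\lambda=\pi/\arccos(-\varrho)$ and $\varrho$ is the largest correlation between the limit inputs of two components. For every sufficiently large fixed $T$ both orders in $\delta$ are attained. The first is attained whenever mean, covariance and initial value are matched. The second is attained if, in addition, there are at least two components and upward and downward jumps have the same size. In neural terms, the two network models can be coupled so that their spike trains on $[0,T]$ are identical with probability $1-O((1+T)\delta)$.
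\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
A process with many small jumps is usually studied through its diffusion limit. When the process runs against a threshold, the quantity of interest is often its first passage time (FPT), and one needs to know how much this time is altered by the limit. A standard example comes from neuroscience. In Stein's model \cite{Stein} the membrane potential of a neuron decays exponentially between Poisson inputs, and the neuron emits a spike when the potential crosses a threshold. The limit is an Ornstein--Uhlenbeck (OU) process, and weak convergence of the FPT was studied in \cite{Kallianpur,Lansky}; see \cite{TL} for inputs that lead to other limits. Tamborrino, Sacerdote and Jacobsen \cite{TSJ} treated networks of neurons with shared inputs and reset. Their main theorem states that the first $l$ crossing times, together with the crossing components and the positions at those times, converge weakly. It gives no rate, and it covers only those statistics which are almost surely continuous.

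Quantitative results are available for neighboring problems. For univariate random walks, boundary crossing probabilities satisfy Berry--Esseen bounds \cite{Nagaev} and admit overshoot corrections \cite{Siegmund,DTW}. Analogous corrections hold for stopped Euler schemes \cite{GM}, and have been derived for the firing rate of a single neuron \cite{Helias}. The large time behavior of FPT densities of univariate L\'evy processes is described in \cite{DR}. Total variation bounds for the Gaussian approximation of small jumps are known for positions at deterministic times \cite{CDM,BQ}. For networks with reset, Dou, Chen, Lin and Xiao \cite{Dou} recently bounded the error of the Euler scheme in a current-based model, in mean square on matched spike histories and for smooth observables, under density and regularity assumptions. To our knowledge, convergence in total variation of the crossing process of \cite{TSJ} has not been established, with or without a rate.

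The first aim of this paper is to prove it, in the Stein--OU setting of \cite{TSJ} with positive definite limit covariance (Section \ref{main}, with proofs in Section \ref{proofs}). Suppose for the moment that the errors in the parameters and in the initial value are at most of the order of the jump size $\eps$. Then the labeled crossing times converge at rate $\eps$. The full record of \cite{TSJ}, which includes the positions, converges at rate $\eps^{\lambda/3}$, where $\lambda\in(1,2]$ is determined by the most correlated pair of components. Neither exponent can be improved: the first is exact for matched parameters and initial value, and the second for symmetric jumps and at least two components. No smoothness is required of the jump distribution, which may be carried by a lattice.

The proof replaces the jump process by the diffusion one time window at a time, as in Lindeberg's method. It uses two known phenomena. A non-constant drift smooths the law of a jump process \cite{NS}, and nearly simultaneous crossings of a correlated pair are governed by Brownian motion in a wedge \cite{Iyengar,STZ,KZ}. The new steps are a boundary estimate for merely measurable data (Proposition \ref{local}) and an averaging argument for windows too short to be smoothed by the drift (Lemma \ref{window}(b)).

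The second aim is to draw the consequences for neural network modeling (Section \ref{appl}). A total variation bound applies at once to every test and every decoder based on the spike trains. It therefore gives a quantitative meaning to the conclusion of \cite{TSJ} that the diffusion limit preserves the neural code.

\section{Multivariate Stein and Ornstein--Uhlenbeck processes}\label{model}
We use the model of \cite{TSJ}, with one notation for individual and shared inputs. For each nonempty $A\subset\{1,\dots,k\}$, let $e_A\in\R^k$ be its indicator vector, with $e_j=e_{\{j\}}$. Let $N^+_{A;n}$ and $N^-_{A;n}$ be Poisson processes of rates $\alpha_{A;n},\beta_{A;n}\ge0$, all independent. Given $\theta>0$ and amplitudes $a_n>0>b_n$, the Stein process solves
\begin{equation}\label{stein}
X_n(t)=x_{0;n}-\int_0^t\frac{X_n(s)}{\theta}\,ds+\sum_A\big[a_nN^+_{A;n}(t)+b_nN^-_{A;n}(t)\big]e_A .
\end{equation}
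We assume that $x_{0;n}\to y_0$, that $\eps_n=\max(a_n,|b_n|)\to0$, and that
\begin{equation}\label{cond}
\mu_{A;n}=\alpha_{A;n}a_n+\beta_{A;n}b_n\to\mu_A,\qquad
\sigma^2_{A;n}=\alpha_{A;n}a_n^2+\beta_{A;n}b_n^2\to\sigma_A^2 .
\end{equation}
Put $\Gamma_n=\sum_A\mu_{A;n}e_A$ and $\Psi_n=\sum_A\sigma^2_{A;n}e_Ae_A^{\top}$, with limits $\Gamma$ and $\Psi=(\psi_{ij})$. \emph{Throughout, $\Psi$ is positive definite.} The limit process is
\begin{equation}\label{ou}
dY(t)=\big(\Gamma-Y(t)/\theta\big)\,dt+dW(t),\qquad Y(0)=y_0,
\end{equation}
where $W$ is a Wiener process with covariance $\Psi$. With $|\cdot|$ the maximum norm, the rates are expressed through
\begin{gather}
\delta_n=\eps_n+|\Gamma_n-\Gamma|+|\Psi_n-\Psi|+|x_{0;n}-y_0|,\label{delta}\\
\lambda=\min_{i\ne j}\lambda_{ij},\qquad
\lambda_{ij}=\frac{\pi}{\arccos\big(-\psi_{ij}/\sqrt{\psi_{ii}\psi_{jj}}\,\big)} .\label{lambda}
\end{gather}
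The correlations lie in $[0,1)$, so $1<\lambda\le2$. For $k=1$ we set $\lambda=2$.

All estimates are meant for sufficiently large $n$, and we write $\eps,\delta$ for $\eps_n,\delta_n$. Positive constants $C,c$ may depend on $k,\theta,\mu_A,\sigma_A,y_0$ and on the thresholds and reset values introduced below. They do not depend on $n$.

Let $\nu$ be the L\'evy measure of the input in \eqref{stein}. It is finite and carried by $\{|z|\le\eps\}$. The generators are
\begin{align*}
L_nf(x)&=-\frac{x}{\theta}\cdot\nabla f(x)+\int[f(x+z)-f(x)]\,\nu(dz),\\
Lf(x)&=\Big(\Gamma-\frac{x}{\theta}\Big)\cdot\nabla f(x)+\frac12\sum_{i,j}\psi_{ij}\partial_i\partial_jf(x).
\end{align*}
Since $\int|z|^3\nu(dz)\le C\eps$, Taylor's formula gives
\begin{equation}\label{taylor}
|(L_n-L)f(x)|+|(L_n^*-L^*)f(x)|\le C\delta\max_{1\le m\le3}\,\sup_{|z|\le\eps}|\nabla^mf(x+z)|,
\end{equation}
where the stars denote formal adjoints. We write $\cP_n=\partial_t-L_n^*$ and $\cP=\partial_t-L^*$. Moving the initial value by $h$ moves either path by $e^{-t/\theta}h$. Accordingly, $\partial_t+L_n$, $\partial_t+L$, $\cP_n$ and $\cP$ commute with time translations and with the shifts
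\[
(S_hf)(t,x)=f(t,x+e^{-t/\theta}h),\qquad h\in\R^k .
\]

We need two facts about the process without thresholds. The first quantifies the smoothing produced by the decay. A subscript on $\E$ or $\Prob$ indicates the initial value.
\begin{lemma}\label{free}
Fix $p\in\mathbb N$ and $B\in\R$, and let $0<s\le1$. The following hold with constants that may depend on $p$ and $B$.
\begin{itemize}
\item[(a)] For every Borel $f$ with $|f|\le1$ there is $\tilde f\in C^p(\R^k)$ such that, for all $x$,
\[
|\E_xf(X_n(s))-\tilde f(x)|\le Ce^{-cs/\eps^2},\qquad |\nabla^m\tilde f(x)|\le Cs^{-3m/2}\quad(0\le m\le p).
\]
\item[(b)] If $0<\zeta\le1$ and $x_j\le B-\zeta$, then
\[
\Prob_x\Big(\sup_{t\le s}X_{j;n}(t)\ge B\Big)\le Ce^{-c\zeta^2/(s+\eps\zeta)}.
\]
\end{itemize}
\end{lemma}
\noindent The proof is in \ref{app}.

\section{The FPT problem with reset: preliminaries}\label{prelim}
Fix thresholds $B_j>y_{0j}$ and reset values $r_j<B_j$. Component $j$ \emph{fires} at time $\inf\{t>0:X_{j;n}(t)>B_j\}$. It is then moved at once to $r_j$ and continues under the same rule, while the inputs and the other components are unaffected. This defines the process with reset $X_n^*$. Let $t_{1;n}<t_{2;n}<\cdots$ be its firing epochs and $t_{0;n}=0$. Let $\tau_{i;n}=t_{i;n}-t_{i-1;n}$ be the length of the $i$th time window, and let $\eta_{i;n}$ be the set of components firing at $t_{i;n}$. We call
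\[
\cS_n=(\tau_{i;n},\eta_{i;n})_{i\ge1}\qquad\text{and}\qquad
\cR_n=\big(\tau_{i;n},X_n^*(t_{i;n}),\eta_{i;n}\big)_{i\ge1}
\]
the \emph{spike record} and the \emph{full record}. The objects $Y^*,t_i,\tau_i,\eta_i,\cS,\cR$ are defined from $Y$ in the same way, and we put $y_i=Y^*(t_i)$.

A \emph{stopping rule} for a record is a measurable function $\ell$ of it, with values in $\{1,2,\dots,\infty\}$, such that $\{\ell\le i\}$ depends only on the first $i$ entries. A superscript $\ell$ means that only the first $\ell$ entries are kept. The same rule is applied to both models, and $\E\ell$ always refers to the diffusion. We denote by $\Delta_n^{\cS}(T)$ and $\Delta_n^{\cR}(T)$ the total variation distances between the two spike records, and between the two full records, restricted to the epochs in $[0,T]$.

Let $D=\prod_j(-\infty,B_j)$, $d_j(x)=B_j-x_j$ and $d(x)=\min_jd_j(x)$. The \emph{face} $F_j$ is the part of $\partial D$ on which only $d_j$ vanishes. The rest of $\partial D$ consists of the \emph{edges}. The diffusion almost surely avoids them, because a nondegenerate planar OU process does not hit points. For $x\in\bar D$ put
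\begin{gather*}
\fd(x)=\min\Big\{d(x),\frac1{1+|x|}\Big\},\qquad
\fe(x)=\min\Big\{\min_{i\ne j}(d_i+d_j)(x),\frac1{1+|x|}\Big\},\\
V(x)=\E_x\int_0^{\tau_1}\fe(Y(t))^{-3}\,dt ,
\end{gather*}
with $\min\emptyset=\infty$.

To compare the models in one window, take a Borel function $G$ on $\R\times(\R^k\setminus D)$ with $|G|\le1$, and define on $\R\times\R^k$
\begin{equation}\label{uv}
v(t,x)=\E_x\,G\big(t+\tau_{1;n},X_n(\tau_{1;n})\big),\qquad
u(t,x)=\E_x\,G\big(t+\tau_1,Y(\tau_1)\big).
\end{equation}
We have $v=G$ outside $\bar D$, and also at any boundary point through which $X_n$ leaves $\bar D$ by drift. We call $G$ a \emph{payoff} if, for each $j$, it does not depend on $x_j$ on the set where $j$ is the only index with $x_j\ge B_j$.

A bounded Borel function $f$ is called \emph{harmonic} in an open set $O\subset\R\times\R^k$ if, along every curve $s\mapsto(t+s,e^{-s/\theta}x)$ in $O$, it is absolutely continuous with derivative $-\int[f(\cdot,\cdot+z)-f]\,\nu(dz)$. Conditioning on the first jump shows that $v$ is harmonic in $\R\times D$. Hence
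\begin{equation}\label{weak}
\int_{\R\times\R^k}v\,\cP_n\phi=0
\end{equation}
for $\phi\in C_c^\infty(\R\times D)$. Since $\nu$ is finite, approximation in $W^{1,1}$ extends \eqref{weak} to compactly supported Lipschitz functions $\phi$ vanishing outside $\R\times D$. Shifts of harmonic functions, and averages of such shifts, are harmonic on their common domain. A harmonic function which is $C^3$ in $x$ with bounded derivatives is locally Lipschitz in $t$ and satisfies $(\partial_t+L_n)f=0$ almost everywhere.

Finally, fix a bounded stopping rule $\ell$ and a Borel function $F$ of the stopped record, with $|F|\le1$. For a finite record $\omega$, let $v_\omega(t,x)$ be the expected value of $F$ in the Stein model when the record so far is $\omega$, a time $t\ge0$ has passed since its last epoch, and the present state is $x$. Formally, $v_\omega$ is constant if the rule has stopped within $\omega$. Otherwise $v_\omega$, together with a function $u_\omega$, is defined by \eqref{uv} and backward recursion, with
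\[
G(t,x)=v_{\omega'}(0,Rx)\quad(t\ge0),\qquad G(t,x)=0\quad(t<0).
\]
Here $Rx$ is $x$ with its firing components reset, and $\omega'$ is $\omega$ followed by the entry produced by a firing at $(t,x)$. The reset erases the overshoot, so $G$ is a payoff.

\section{Main results on the convergence in total variation}\label{main}
The main theorem rests on three lemmas, proved in Section \ref{proofs}. The first concerns the diffusion alone. It says that two components are seldom close to their thresholds together.
\begin{lemma}\label{corner}
For every stopping rule $\ell$ and $0<s\le1$,
\[
\E\sum_{0\le i<\ell}V(y_i)\le C\,\E\ell,\qquad
\E\,\#\{0\le i<\ell:\fd(y_i)\le s\}\le Cs^\lambda\,\E\ell .
\]
\end{lemma}
The second gives the regularity of the Stein value functions. In part (b) the other components may be arbitrarily close to firing.
\begin{lemma}\label{regular}
\begin{itemize}
\item[(a)] Let $v$ be given by \eqref{uv} with any Borel $|G|\le1$, and let $t\in\R$ and $0<\zeta\le1$. There is $\tilde v\in C^4(\R^k)$ such that, on $\{d\ge\zeta\}$,
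\[
|v(t,\cdot)-\tilde v|\le Ce^{-c\zeta/\eps},\qquad|\nabla^m\tilde v|\le C\zeta^{-3m}\quad(0\le m\le4).
\]
\item[(b)] Suppose that $\ell$ and $F$ depend only on the spike record. Fix $\omega$, $t\ge0$, $j$, and $x_i<B_i$ for $i\ne j$. On $(-\infty,(r_j+B_j)/2]$, the function $x_j\mapsto v_\omega(t,x)$ is within $Ce^{-c/\sqrt\eps}$ of a function whose $C^3$ norm is at most $C$.
\end{itemize}
\end{lemma}
The third bounds the error made in one window. Part (a) holds for a given starting point. Part (b) gains two powers of $\fd$ by averaging over the starting point produced by the previous window.
\begin{lemma}\label{window}
Let $y\in D$.
\begin{itemize}
\item[(a)] For every payoff, $|v(0,y)-u(0,y)|\le C\delta\,[\fd(y)^{-3}+V(y)]$.
\item[(b)] Suppose that $\ell$ and $F$ depend only on the spike record. Start $Y^*$ at $y$. Let $\omega'$ be a fixed record $\omega$ followed by $(\tau_1,\eta_1)$, and let $\iota$ be the indicator that the rule has not stopped within $\omega'$. Then
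\[
\big|\E_y\big[\iota\,(v_{\omega'}-u_{\omega'})(0,y_1)\big]\big|
\le C\delta\,\big[\fd(y)^{-1}+V(y)+\E_y[\iota V(y_1)]\big].
\]
\end{itemize}
\end{lemma}

\begin{theorem}[Main theorem]\label{upper}
Let the Stein processes \eqref{stein} satisfy $\eps_n\to0$, $x_{0;n}\to y_0\in D$ and \eqref{cond}, with $\Psi$ positive definite. There are $C$ and $n_0$ such that, for all $n\ge n_0$:
\begin{itemize}
\item[(a)] $\dTV(\cS_n^\ell,\cS^\ell)\le C\delta_n\,\E\ell$ for every stopping rule $\ell$ of the spike record;
\item[(b)] $\dTV(\cR_n^\ell,\cR^\ell)\le C\delta_n^{\lambda/3}\,\E\ell$ for every stopping rule $\ell$ of the full record.
\end{itemize}
In particular, for all $T>0$,
\begin{equation}\label{horizon}
\Delta_n^{\cS}(T)\le C(1+T)\,\delta_n,\qquad \Delta_n^{\cR}(T)\le C(1+T)\,\delta_n^{\lambda/3}.
\end{equation}
\end{theorem}
For a constant rule $\ell=l$, part (b) concerns the finite dimensional distributions in Theorem 2 of \cite{TSJ}. Both exponents are optimal.
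\begin{theorem}\label{lower}
Under the assumptions of Theorem \ref{upper} there are $c>0$ and $T_0<\infty$ such that the following hold for all $T\ge T_0$ and all large $n$.
\begin{itemize}
\item[(a)] If some component $j$ satisfies $\Gamma_{j;n}=\Gamma_j$, $\psi_{jj;n}=\psi_{jj}$ and $x_{0j;n}=y_{0j}$ for all $n$, then $\Delta_n^{\cS}(T)\ge c\,\eps_n$.
\item[(b)] If $k\ge2$ and $a_n=-b_n$, then $\Delta_n^{\cR}(T)\ge c\,\eps_n^{\lambda/3}$.
\end{itemize}
\end{theorem}
\begin{remark}
The example proposed in \cite{TSJ} has $a_n=-b_n=1/n$, $\alpha_{A;n}=\mu_An+\sigma_A^2n^2/2$ and $\beta_{A;n}=\sigma_A^2n^2/2$. With $x_{0;n}=y_0$ it gives $\delta_n=O(1/n)$. Hence $\Delta_n^{\cS}(T)=O(1/n)$, while $\Delta_n^{\cR}(T)$ has exact order $n^{-\lambda/3}$ for $k\ge2$ and fixed $T\ge T_0$.
\end{remark}
\begin{remark}
It is observed in \cite{TSJ} that weak convergence of the records extends to other weakly convergent jump processes. Convergence in total variation cannot hold in that generality. For example, the crossing times of a random walk on a deterministic time grid are singular with respect to those of its diffusion limit.
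\end{remark}

\section{Proofs of the main results}\label{proofs}
\begin{proof}[Proof of Lemma \ref{corner}]
We may assume $\E\ell<\infty$. Let $f\ge0$ be $C^2$ on $\bar D$ away from the edges. Suppose that $Lf\le f_2-f_1$ with $f_1,f_2\ge0$, and that the jump of $f(Y^*)$ at $t_m$ is at most $C-\xi_m$ with $\xi_m\ge0$. It\^o's formula, localization and monotone convergence give
\begin{equation}\label{ito}
\E\int_0^{t_\ell}f_1(Y^*)\,dt+\E\sum_{m=1}^{\ell}\xi_m\le f(y_0)+\E\int_0^{t_\ell}f_2(Y^*)\,dt+C\,\E\ell .
\end{equation}
First take $f(x)=\sum_j\E_x\int_0^{T_j}(1+Y_j^4)\,dt$, where $T_j$ is the FPT of $Y_j$ through $B_j$. The $j$th term is a finite $C^2$ function of $x_j$ alone, since the speed measure of $Y_j$ is Gaussian. We have $Lf=-\sum_j(1+x_j^4)$, and the jumps are bounded. As $\ell\ge1$,
\begin{equation}\label{mom1}
\E\int_0^{t_\ell}(1+|Y^*|)^4\,dt\le C\,\E\ell .
\end{equation}
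Next, for $i\ne j$, take $f(x)=\chi(x_j)(1+x_i^4)$, where $\chi\ge0$ is smooth, vanishes on $(-\infty,r_j]$ and has $\chi(B_j)=1$. Then $|Lf|\le C(1+|x|)^4$. The jump is $-(1+x_i^4)$ when $j$ fires and is bounded otherwise. Summing over the pairs and using \eqref{mom1},
\begin{equation}\label{mom2}
\E\sum_{m=0}^{\ell}(1+|y_m|)^4\le C\,\E\ell .
\end{equation}

Now fix $i\ne j$ and write $\lambda'=\lambda_{ij}$. A linear map sends $(d_i,d_j)(Y)$ to a planar process $w$ driven by standard Brownian motion, with drift $w_*-w/\theta$ for some constant $w_*$. It sends the quadrant to a wedge of opening $\pi/\lambda'$. Use polar coordinates $(|w|,\vartheta)$, with $\vartheta$ measured from the bisector, and let $g_{p,q}(w)=|w|^{-p}\cos(q\vartheta)$. Since the drift is bounded by $C(1+|w|)$,
\begin{equation}\label{wedge}
Lg_{p,q}\le\tfrac12(p^2-q^2)|w|^{-p-2}\cos(q\vartheta)+C(1+|w|)|w|^{-p-1}.
\end{equation}
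If $0<p<q<\lambda'$, then $\cos(q\vartheta)\ge c$ in the wedge, so $Lg_{p,q}\le C-c|w|^{-p-2}$. Along $Y^*$ these functions jump only when $i$ or $j$ fires, and just afterwards $|w|\ge c$. As $\lambda'>1$, we can use $f=g_{1,q}$ in \eqref{ito}. With \eqref{mom1} this yields
\[
\E\int_0^{t_\ell}(d_i+d_j)^{-3}(Y^*)\,dt\le C\,\E\ell .
\]
By the Markov property, $\E\sum_{m<\ell}V(y_m)=\E\int_0^{t_\ell}\fe(Y^*)^{-3}dt$, so the first claim follows.

For the second, let $g=g_{\lambda',\lambda'}+g_{\lambda'-1/2,\,\lambda'-1/4}$ and $f(w)=g(w+s\,\mathbf e)$, where $\mathbf e$ is the unit vector along the bisector. We have $|w|\le|w+s\,\mathbf e|$ in the wedge, so \eqref{wedge} remains valid for the translated functions, with the right side evaluated at $w+s\,\mathbf e$. The negative term of order $-\lambda'-3/2$ dominates both drift terms near the vertex. Hence $Lf\le C$, uniformly in $s$. Also $f\le C$ at $y_0$ and just after $i$ or $j$ fires.

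If $d_i+d_j\le s$, then $w+s\,\mathbf e$ has norm at most $Cs$ and distance at least $cs$ from the sides, so $f\ge cs^{-\lambda'}$. By \eqref{ito} and \eqref{mom1}, the expected number of $m\le\ell$ at which $j$ fires with $d_i\le s$ is at most $Cs^{\lambda'}\E\ell$. For small $s$, the inequality $\fd(y_m)\le s$ requires such a firing or $1+|y_m|\ge1/s$, and the latter case is covered by \eqref{mom2}. For $s$ bounded below the claim is trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
We balance approximation errors against growing derivatives, an idea taken from \cite{FP,BC}. Suppose that on a unit cube
\begin{equation}\label{interp}
|f-f_i|\le Ce^{-c2^i},\qquad\|f_i\|_{C^{p+1}}\le C2^{Ci}\qquad(0\le i\le i_0).
\end{equation}
Apply the inequality $\|g\|_{C^p}\le C\|g\|_\infty^{1/(p+1)}\|g\|_{C^{p+1}}^{p/(p+1)}$ to $g=f_{i+1}-f_i$ and sum over $i$. This bounds $\|f_{i_0}\|_{C^p}$ independently of $i_0$.

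(a) If $\zeta<\eps$, take $\tilde v=0$. Otherwise let $i_0$ be the largest integer with $2^{i_0}\le\zeta/\eps$, and put $s_i=2^{-i}\zeta^2$. For $i\le i_0$ we have $s_i\ge\eps\zeta$ and $s_i/\eps^2\ge2^i$. By the Markov property and Lemma \ref{free}(b), if $d(x)\ge\zeta$ then
\[
|v(t,x)-\E_xv(t+s_i,X_n(s_i))|\le2\,\Prob_x(\tau_{1;n}\le s_i)\le Ce^{-c2^i}.
\]
Lemma \ref{free}(a) now gives $f_i$ with $|v(t,\cdot)-f_i|\le Ce^{-c2^i}$ on $\{d\ge\zeta\}$ and $|\nabla^mf_i|\le C(2^{3i/2}\zeta^{-3})^m$ for $m\le5$. After rescaling, \eqref{interp} holds with $p=4$ on every cube of side $\zeta^3$ in $\{d\ge\zeta\}$. Take $\tilde v=f_{i_0}$. The construction in \ref{app} is measurable in $t$ and in any parameter on which $G$ depends.

(b) Put $\bar x=(r_j+B_j)/2$. Let $s=2^{-i}$ with $\sqrt\eps\le s\le s_0$, where $s_0$ is a small constant. Start $X_n^*$ at $x$. Let $S$ be the first of the times $s^2,2s^2,\dots,s$ at which all components other than $j$ are at least $s$ below their thresholds, and let $S=\infty$ if there is none. Neither $S$ nor the paths of these components depend on $x_j$.

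Resets only lower a component. Therefore, after a step of length $s^2$, component $m$ is at most $e^{-s^2/\theta}B_m+\xi_m$, where $\xi$ is independent of the past and has the law of $X_n(s^2)$ under $\Prob_0$. Since $\eps/s\le s$, the central limit theorem shows that $\xi/s$ is close in law to $N(0,\Psi)$ for small $s_0$ and large $n$. So all $\xi_m\le-2s$ with probability at least $c$, and $\Prob(S=\infty)\le e^{-c/s}$.

Let $E$ be the event that $S<\infty$ and that component $j$, when started at $\bar x$, stays below $(\bar x+B_j)/2$ up to time $S$. Lemma \ref{free}(b) gives $\Prob(E^c)\le Ce^{-c/s}$. On $E$, for every $x_j\le\bar x$, component $j$ does not fire up to $S$ and $d(X_n^*(S))\ge s$. The spike record $\omega'$ at time $S$ and the time $t'$ since its last epoch then do not depend on $x_j$, while $X^*_n(S)$ depends on $x_j$ only through the term $e^{-S/\theta}x_je_j$. By the strong Markov property,
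\[
\big|v_\omega(t,x)-\E\big[v_{\omega'}(t',X_n^*(S));E\big]\big|\le Ce^{-c/s}.
\]
Replace $v_{\omega'}(t',\cdot)$ by its approximation from (a) with $\zeta=s$. The additional error is at most $Ce^{-cs/\eps}\le Ce^{-c/s}$. The result is a function $f_i(x_j)$ with $|f_i^{(m)}|\le Cs^{-3m}$ for $m\le4$. For $2^{-i}>s_0$ put $f_i=0$. Then \eqref{interp} holds with $p=3$ on all unit intervals in $(-\infty,\bar x]$, for $2^{i}\le\eps^{-1/2}$. The last of the $f_i$ is the required function.
\end{proof}

To prove Lemma \ref{window} we first work in small boxes. A \emph{box} of radius $\rho$ is a set $Q=\{|t-t_Q|<\rho^2,\ |x-x_Q|<\rho\}$, and $mQ$ has the same center and radius $m\rho$. We call $Q$ \emph{admissible} if $x_Q\in\bar D$, $\rho(1+|x_Q|)\le c_0$, and $8Q$ meets at most one of the hyperplanes $\{x_j=B_j\}$. Here $c_0$ is a small constant; in particular $e^{|t-t_Q|/\theta}\le2$ on $8Q$.

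A \emph{test function} on $Q$ is a function $\phi$ on $\R\times\bar D$, smooth up to the boundary, which vanishes on $\R\times\partial D$ and outside a compact subset of $Q$. Put
\[
\|\phi\|_Q=\max_{i+m\le5k+3}\rho^{2i+m}\sup_{Q\cap(\R\times D)}|\partial_t^i\nabla^m\phi|,\qquad
\Phi_j\phi=-\tfrac12\psi_{jj}\,\partial_j\phi\big|_{\R\times F_j}.
\]
Thus $\Phi_j\phi$ is the flux of $\phi$ through $F_j$. For a payoff $G$ define
\[
\cE(\phi)=\int_{\R\times D}v\,\cP\phi-\sum_j\int_{\R\times F_j}G\,\Phi_j\phi .
\]
This measures the failure of $v$ to solve the boundary value problem of the diffusion.

\begin{proposition}\label{local}
If $Q$ is admissible with radius $\rho$ and $\phi$ is a test function on $Q$, then $|\cE(\phi)|\le C\delta\rho^{k-1}\|\phi\|_Q$.
\end{proposition}
\begin{proof}
The drift is bounded by $C/\rho$ on $8Q$, so
\begin{equation}\label{trivial}
\int_{\R\times D}|\cP\phi|+\sum_j\int_{\R\times F_j}|\Phi_j\phi|\le C\rho^k\|\phi\|_Q .
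\end{equation}
This settles the case $\rho<\delta$. Assume $\delta\le\rho$, $\|\phi\|_Q=1$ and, after a time translation, $t_Q=0$. If $Q\subset\R\times D$, then $\cE(\phi)=\int v\,(L_n^*-L^*)\phi$ by \eqref{weak}, and \eqref{taylor} applies. Otherwise $D$ coincides in $8Q$ with a half-space $\{x_j<B_j\}$. On $8Q$, let $g(t,x)$ be the value of $G$ at the point obtained by setting $x_j=B_j$.

\emph{Step 1: smoothing the boundary data.} We use the classical parametrix identity \cite{Schwartz}: there are $K_0,K_1\in C^3(\R)$, supported in $[-1,1]$, with
\begin{equation}\label{param}
J(0)=\int\big(K_0J+K_1J^{(5)}\big)\,ds\qquad\text{for all smooth }J.
\end{equation}
Indeed, take $K_1=-\chi(s)s_+^4/24$ with a cutoff $\chi$ equal to $1$ near $0$, and integrate by parts.

Let $J(s)$ be $\cE(\phi)$ computed with $v$ and $g$ translated in time by $\rho^2s$. A change of variables moves the translation to $\phi$. Hence $J$ is smooth, and $J^{(5)}(s)$ is the same expression with $(-\rho^2\partial_t)^5\phi$ in place of $\phi$. Apply \eqref{param}. Then do the same with the shifts $S_{\rho se_i}$, for each $i\ne j$ in turn; the corresponding derivative is $(-\rho e^{-t/\theta}\partial_i)^5$. All these derivatives are tangent to the face, so they map test functions to test functions.

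In this way $\cE(\phi)$ becomes a sum of $2^k$ expressions of the same form. In each of them the test function, still denoted by $\phi$, has scaled derivatives up to order three bounded by $C$, and $v$ is replaced by
\[
\hat v(t,x)=\int K(s,h)\,v\big(t+\rho^2s,\,x+\rho e^{-t/\theta}h\big)\,ds\,dh .
\]
Here $h_j=0$, and $K$ is a product of the kernels $K_0,K_1$. Likewise $g$ is replaced by its average $\hat g$. Changing variables so that $(t,x)$ appears only in $K$ and in the Jacobian, we find that $\hat g$ is $C^3$ on $4Q$, with
\begin{equation}\label{ghat}
|\hat v|\le C,\qquad|\partial_t\hat g|\le C\rho^{-2},\qquad|\nabla^m\hat g|\le C\rho^{-m}\quad(0\le m\le3).
\end{equation}
It remains to bound one such expression, say $\hat\cE$. Put $w=\hat v-\hat g$. Since $G$ is a payoff, $w=0$ on $4Q\cap\{x_j>B_j\}$.

\emph{Step 2: a barrier.} We claim that
\begin{equation}\label{layer}
|w(t_1,x_1)|\le C\eps/\rho\qquad\text{if }(t_1,x_1)\in2Q\text{ and }0<d_j(x_1)\le\eps .
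\end{equation}
Start $X_n$ at $x_1$ at time $t_1$. Let $S$ be the time it takes to cross $B_j$ or to leave the box of radius $\rho$ centered at $(t_1,x_1)$. Up to that time the path stays in $4Q$. The shifted paths entering $\hat v$ stay in $8Q$ and have the same $j$th component. The strong Markov property for $v$, Dynkin's formula for $\hat g$ and \eqref{ghat} give
\[
|w(t_1,x_1)|\le C\,\Prob(\text{no crossing up to }S)+C\rho^{-2}\,\E S .
\]
Consider
\[
\varphi(t,x)=M\big(1-e^{-(d_j(x)+\eps)/\rho}\big)+\rho^{-2}\big(\|x-x_1\|_2^2+t-t_1\big).
\]
As $e^z-1\ge z+z^2/3$ for $|z|\le1$, near the face we have
\[
L_ne^{x_j/\rho}\ge(c\rho^{-2}-C\rho^{-1})e^{x_j/\rho}\ge\tfrac c2\rho^{-2}e^{x_j/\rho},
\]
provided that $c_0$ is small. Hence $(\partial_t+L_n)\varphi\le-\rho^{-2}$ before $S$ if the constant $M$ is large. At $S$ we have $\varphi\ge0$, and $\varphi\ge1$ if there has been no crossing. Since $\varphi(t_1,x_1)\le2M\eps/\rho$, Dynkin's formula proves \eqref{layer}.

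\emph{Step 3: duality.} Let $\phi_0$ be $\phi$ extended by zero. Green's formula for $\hat g$, and \eqref{weak} applied to the shifts of $\phi_0$, give respectively
\[
\hat\cE=\int w\,\cP\phi-\int\phi\,(\partial_t+L)\hat g,\qquad
0=\int w\,\cP_n\phi_0-\int\phi\,(\partial_t+L_n)\hat g .
\]
All integrals are over $2Q\cap(\R\times D)$, because $w$ vanishes beyond the face. Subtracting,
\[
\hat\cE=\int w\,(L_n^*\phi_0-L^*\phi)+\int\phi\,(L_n-L)\hat g .
\]
Let $\phi_1$ be an extension of $\phi$ across the face which is $C^3$ in $x$, with comparable bounds. If $\phi_0$ is replaced by $\phi_1$, both integrands are at most $C\delta\rho^{-3}$ by \eqref{taylor}, on a set of volume at most $C\rho^{k+2}$. Since $|\phi_1|\le C|d_j|/\rho$, the replacement costs, at a point of $D$,
\[
|L_n^*(\phi_1-\phi_0)|\le C\rho^{-1}\int(|z_j|-d_j)_+\,\nu(dz).
\]
This vanishes for $d_j>\eps$, and its integral over $d_j>0$ is at most $C\rho^{-1}\int z_j^2\,\nu(dz)\le C\rho^{-1}$. The other variables range over a volume at most $C\rho^{k+1}$. By \eqref{layer} the total cost is at most $C\eps\rho^{k-1}$.
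\end{proof}

We shall use the following standard facts on parabolic equations \cite{LSU}. Let $p(t,x)$ be the density of $Y$ started at $y$ and killed on leaving $D$, with $p=0$ for $t\le0$. Away from $(0,y)$ and the edges, $p$ is smooth up to the faces, vanishes on them, and solves $\cP p=0$. The law of $(\tau_1,Y(\tau_1))$ has density $\Phi_jp$ on $\R\times F_j$. If $Q$ is admissible with radius $\rho$, and $f$ solves $\cP f=0$ in $2Q\cap(\R\times D)$ and vanishes on $2Q\cap(\R\times\partial D)$, then
\begin{equation}\label{schauder}
\|f\|_Q\le C\rho^{-k-2}\int_{2Q\cap(\R\times D)}|f| .
\end{equation}
This is the local maximum estimate combined with the interior and boundary Schauder estimates. The constant is uniform because, after rescaling $Q$ to radius one, the coefficients and all their derivatives are uniformly bounded.

\begin{proof}[Proof of Lemma \ref{window}]
We may assume $V(y)<\infty$.

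\emph{Step 1: the singularity at the starting point.} Let $p^0$ be the density of $Y$ started at $0$, without killing, and set $p^0=0$ for $t\le0$. For $0<\varsigma\le1$, let $\chi$ be a fixed smooth cutoff rescaled to the box of radius $\varsigma$ centered at the origin, equal to $1$ on the box of radius $\varsigma/2$. Then $\cP(\chi p^0)$ is the unit mass at the origin minus a smooth function $\varpi$. This function vanishes for $t\le0$, and Gaussian bounds give $\int|\varpi|\le C$. Define
\[
I_\varsigma(f)=f(0,0)-\int f\varpi .
\]
Then $|I_\varsigma(f)|$ is at most $C$ times the supremum of $|f|$ over the part of $\operatorname{supp}\chi$ where $t\ge0$. Suppose that $\eps\le\varsigma$, that $f$ is harmonic in the box of radius $2\varsigma$ centered at the origin, and that $|\nabla^mf|\le M\varsigma^{-m}$ there for $t\ge0$ and $1\le m\le3$. Then \eqref{taylor} gives
\begin{equation}\label{start}
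|I_\varsigma(f)|=\Big|\int\chi p^0(\partial_t+L)f\Big|=\Big|\int\chi p^0(L-L_n)f\Big|\le CM\delta/\varsigma .
\end{equation}

\emph{Step 2: the rest of the window.} We show that, for a small constant $c_1$ and all $0<\varsigma\le c_1\fd(y)$,
\begin{equation}\label{rest}
|v(0,y)-u(0,y)-I_\varsigma(S_yv)|\le C\delta\,[\varsigma^{-1}+V(y)].
\end{equation}
Put $\tilde p=p-S_{-y}(\chi p^0)$. The subtracted term is supported in the box of radius $2\varsigma$ centered at $(0,y)$. So $\tilde p$ has the same flux as $p$, and $\cP\tilde p=S_{-y}\varpi$.

The function $\rho(t,x)=\min\{\fe(x),\varsigma+|t|^{1/2}\}$ is Lipschitz for the parabolic distance, with an absolute constant. It is positive on $\R\times\bar D$ away from the edges. The Whitney construction covers this set by admissible boxes $Q$, whose radii $\rho_Q$ are a small fixed multiple of $\rho(t_Q,x_Q)$, such that the boxes $2Q$ have bounded overlap and $\rho$ is comparable to $\rho_Q$ on $2Q$. It also provides a smooth partition of unity $\chi_Q\ge0$ subordinate to the boxes, with $\|\chi_Q\|_Q\le C$.

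If $2Q$ misses the support of $S_{-y}\chi$, then \eqref{schauder} gives
\[
\rho_Q^{k-1}\|\chi_Q\tilde p\|_Q\le C\rho_Q^{-3}\int_{2Q\cap(\R\times D)}p .
\]
The remaining boxes are bounded in number, have radius comparable to $\varsigma$, and satisfy $2Q\subset\R\times D$. On them write
\[
\tilde p=S_{-y}\big((1-\chi)p^0\big)-(S_{-y}p^0-p).
\]
The first term is explicit. The second solves $\cP f=0$ in all of $\R\times D$ and lies between $0$ and $S_{-y}p^0$. Gaussian bounds and \eqref{schauder} give $\|\chi_Q\tilde p\|_Q\le C\varsigma^{-k}$. Since $\int p(t,x)\,dx\le1$ and $\int_0^\infty(\varsigma+\sqrt t)^{-3}dt=\varsigma^{-1}$, we conclude that
\begin{equation}\label{sum}
\sum_Q\rho_Q^{k-1}\|\chi_Q\tilde p\|_Q\le C\varsigma^{-1}+C\int p\,\rho^{-3}\le C\,[\varsigma^{-1}+V(y)].
\end{equation}
By \eqref{trivial} and \eqref{sum}, the series $\sum_Q\cP(\chi_Q\tilde p)=S_{-y}\varpi$ and $\sum_Q\Phi_j(\chi_Q\tilde p)=\Phi_jp$ converge absolutely in $L^1$. Therefore
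\[
\sum_Q\cE(\chi_Q\tilde p)=\int(S_yv)\,\varpi-u(0,y)=v(0,y)-u(0,y)-I_\varsigma(S_yv).
\]
Proposition \ref{local} and \eqref{sum} now give \eqref{rest}.

\emph{Step 3: proof of (a).} Take $\varsigma=c_1\fd(y)^3$. By \eqref{rest} it suffices to show that $|I_\varsigma(S_yv)|\le C\delta/\varsigma$. This is trivial if $\eps>\varsigma$. Otherwise let $f=\int K(h)\,S_{y+\eps h}v\,dh$, where $K$ is a smooth probability density supported in $\{|h|\le1\}$. In the box of radius $2\varsigma$ centered at the origin, $f$ is harmonic, and Lemma \ref{regular}(a) with $\zeta=\fd(y)/2$ gives
\begin{align*}
|f-S_yv|&\le C\big(\eps\zeta^{-3}+e^{-c\zeta/\eps}\big)\le C\eps/\varsigma,\\
|\nabla^mf|&\le C\big(\zeta^{-3m}+\eps^{-m}e^{-c\zeta/\eps}\big)\le C\varsigma^{-m}\qquad(1\le m\le3).
\end{align*}
The claim follows from \eqref{start}.

\emph{Step 4: proof of (b).} Use the boxes of Step 2 with $\varsigma=c_1\fd(y)$. They split the exit density on $\R\times F_j$ into the nonnegative pieces $\Phi_j(\chi_Q\tilde p)=\chi_Q\Phi_jp$. Fix $Q$, $j$ and the exit time, and let $\phi(x)$, $x\in F_j$, be the corresponding section of this piece. With $M_Q=\rho_Q^{k-2}\|\chi_Q\tilde p\|_Q$, its derivatives along $F_j$ satisfy
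\begin{equation}\label{section}
\int_{F_j}|\nabla^m\phi|\le CM_Q\rho_Q^{-m}\qquad(0\le m\le3).
\end{equation}
Because only spikes are recorded, $\omega'$ and $\iota$ do not depend on $x$. We may suppose that $\iota=1$, and we write $v=v_{\omega'}$. On $F_j$ we have $\fd(Rx)\ge c\,\fe(x)$. So a small fixed multiple $\varsigma'$ of $\rho_Q$ satisfies $\varsigma'\le c_1\fd(Rx)$ on the support of $\phi$. We claim that
\begin{equation}\label{avg}
\Big|\int_{F_j}\phi(x)\,I_{\varsigma'}(S_{Rx}v)\,dx\Big|\le C\delta M_Q/\rho_Q .
\end{equation}
This is trivial if $\eps>\varsigma'$. Otherwise let $K$ be a smooth probability density supported in $[-1,1]$, and set
\[
f=\int_{F_j}\int K(h)\,\phi(x)\,S_{Rx+\eps he_j}v\;dh\,dx .
\]
This function is harmonic in the box of radius $2\varsigma'$ centered at the origin. It is a spatial convolution of $v$ with a smooth product kernel. For $t\ge0$, Lemma \ref{regular}(b) shows that the convolution in direction $j$ changes $v$ by at most $C\eps$, and that the result has three derivatives in that direction bounded by $C(1+\eps^{-3}e^{-c/\sqrt\eps})\le C$. Derivatives in the other directions are put on $\phi$ and bounded by \eqref{section}. Hence
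\[
\Big|f-\int_{F_j}\phi(x)\,S_{Rx}v\,dx\Big|\le C\eps M_Q,\qquad|\nabla^mf|\le CM_Q\rho_Q^{-m}\quad(1\le m\le3),
\]
and \eqref{start} proves \eqref{avg}.

Combining \eqref{avg} with \eqref{rest} at the points $Rx$ gives
\[
\Big|\int_{F_j}\phi(x)\,(v_{\omega'}-u_{\omega'})(0,Rx)\,dx\Big|\le C\delta\Big[\frac{M_Q}{\rho_Q}+\int_{F_j}\phi(x)V(Rx)\,dx\Big].
\]
Multiply by $\iota$ and integrate over the exit time, which ranges over an interval of length $2\rho_Q^2$. Summing over $Q$ and using \eqref{sum} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper} (main result)]
We may assume $\E\ell<\infty$. The distance for $\ell$ exceeds the distance for $\min(\ell,l)$ by at most $\Prob(\ell>l)$, computed for the diffusion. So we may assume that $\ell$ is bounded. Take $|F|\le1$ as in Section \ref{prelim}. Its mean in the Stein model is $v_\emptyset(0,x_{0;n})$, which is within $C\delta$ of $v_\emptyset(0,y_0)$ by Lemma \ref{regular}(a).

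Let $\omega_i$ consist of the first $i$ entries of the diffusion record. On $\{\ell>i\}$, the conditional mean of $v_{\omega_{i+1}}(0,y_{i+1})$ given the past at $t_i$ is $u_{\omega_i}(0,y_i)$. Since $v_{\omega_\ell}=F$,
\begin{equation}\label{telescope}
v_\emptyset(0,y_0)-\E F=\E\sum_{0\le i<\ell}(v_{\omega_i}-u_{\omega_i})(0,y_i).
\end{equation}
Splitting the values of $\fd$ dyadically, Lemma \ref{corner} and $1<\lambda<3$ give
\begin{equation}\label{dyadic}
\E\sum_{i<\ell}\fd(y_i)^{-1}\le C\,\E\ell,\qquad
\E\sum_{i<\ell}\min\{1,\delta\,\fd(y_i)^{-3}\}\le C\delta^{\lambda/3}\,\E\ell .
\end{equation}

For (b), each term of \eqref{telescope} is bounded by $2$ and by Lemma \ref{window}(a). It is therefore at most $C\min\{1,\delta\,\fd(y_i)^{-3}\}+C\delta V(y_i)$ in absolute value. Now use \eqref{dyadic} and Lemma \ref{corner}.

For (a), bound the term $i=0$ by Lemma \ref{window}(a). For $i\ge1$, condition on the past at $t_{i-1}$ and apply Lemma \ref{window}(b) on $\{\ell>i-1\}$. The absolute value of \eqref{telescope} is then at most
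\[
C\delta+C\delta\,\E\sum_{i<\ell}\big[\fd(y_i)^{-1}+V(y_i)\big]\le C\delta\,\E\ell .
\]

For \eqref{horizon}, let $\ell$ be the index of the first epoch after $T$. The firings of each component of $Y^*$ form a delayed renewal process, so $\E\ell\le C(1+T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(a)]
We compute an overshoot and skewness correction in the spirit of \cite{Siegmund}, by means of the classical OU martingales, see \cite{Novikov}. Component $j$ is itself a Stein process with $k=1$ and $\delta=\eps$, and we drop the index $j$. Let $\tau_n$ and $\tau$ be its first firing times in the two models, and let $Z=X_n(\tau_n)-B\in[0,a_n]$ be the overshoot. The third moment of $\nu$ is
\[
\kappa=\int z^3\,\nu(dz)=(a_n+b_n)\psi-a_nb_n\Gamma .
\]
For $\gamma>0$ let
\[
H(x)=\int_0^\infty s^{\gamma\theta-1}\exp\big\{s(x-\theta\Gamma)-\theta\psi s^2/4\big\}\,ds .
\]
This function and its derivatives are positive and bounded on $(-\infty,B+1]$. Integration by parts gives $LH=\gamma H$ and $LH'''=(\gamma+3/\theta)H'''$. Thus $m_\gamma:=\E e^{-\gamma\tau}=H(y_0)/H(B)$. As the first two moments are matched,
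\[
(L_n-\gamma)H=\frac\kappa6H'''+O(\eps^2),\qquad(L_n-\gamma)H'''=\frac3\theta H'''+O(\eps),
\]
with constants depending on $\gamma$. Dynkin's formula for $H$ first gives $\E e^{-\gamma\tau_n}=m_\gamma+O(\eps)$. For $H'''$ it then gives
\[
\E\int_0^{\tau_n}e^{-\gamma t}H'''(X_n)\,dt=\frac\theta3H(y_0)A_\gamma+O(\eps),\qquad
A_\gamma=\frac{H'''(B)}{H(B)}-\frac{H'''(y_0)}{H(y_0)} .
\]
Inserting this in the formula for $H$, we obtain
\begin{equation}\label{laplace}
\E e^{-\gamma\tau_n}-m_\gamma=\frac{\theta\kappa}{18}\,m_\gamma A_\gamma-\frac{H'(B)}{H(B)}\,\E[e^{-\gamma\tau_n}Z]+O(\eps^2).
\end{equation}

Next we show that $\E[e^{-\tau_n}Z]\ge c\eps$ whenever $|a_n+b_n|\le\eps/2$. In that case both amplitudes are comparable to $\eps$, and both total jump rates are comparable to $\eps^{-2}$. Let $f(x)=\E_x[e^{-\tau_n}Z]/a_n$. Lemma \ref{regular}(a) gives $|f(y_0+a_n/2)-f(y_0)|\le C\eps$. The process $X'(t)=X_n(t)+a_ne^{-t/\theta}/2$ starts at $y_0+a_n/2$. Let $\tau'\le\tau_n$ and $Z'$ be its firing time and overshoot. Choose a constant $M$ with $\Prob(\tau_n\le M)\ge1/2$ for large $n$, and put $c'=e^{-M/\theta}/4$. On $\{\tau'\le M\}$, either $Z'\ge c'a_n$ or
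\[
B-a_n/2\le X_n(\tau')\le B-c'a_n .
\]
In the second case, with conditional probability at least $c$, the next jump is upward and comes within time $\eps^2$. The drift over that time is $O(\eps^2)$, so $X_n$ fires at this jump with $Z\ge a_n/3$. Hence $f(y_0)+f(y_0+a_n/2)\ge c$, and so $f(y_0)\ge c/3$ for large $n$.

It follows that, for a small constant $\kappa_0$, the right side of \eqref{laplace} with $\gamma=1$ is at least $c\eps$ in absolute value whenever $|\kappa|\le\kappa_0\eps$.

To treat $|\kappa|>\kappa_0\eps$, normalize the integrand of $H(x)$ to a probability density in $s$, and put $\bar s=\sqrt{2\gamma/\psi}$. As $\gamma\to\infty$, Laplace's method shows that $s-\bar s$ converges, with all moments, to the normal law with mean $(x-\theta\Gamma)/(\theta\psi)$ and variance $1/(\theta\psi)$. Therefore
\[
H'(B)/H(B)\sim\bar s,\qquad A_\gamma\sim3\bar s^2(B-y_0)/(\theta\psi).
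\]
Also $\E[e^{-\gamma\tau_n}Z]\le\eps m_\gamma+O(\eps^2)$. For one large fixed $\gamma$, the first term of \eqref{laplace} thus dominates whenever $|\kappa|>\kappa_0\eps$.

For every large $n$, one of these two fixed values of $\gamma$ therefore satisfies
\begin{align*}
c\eps&\le\int_0^\infty\gamma e^{-\gamma t}\,|\Prob(\tau_n\le t)-\Prob(\tau\le t)|\,dt\\
&\le\Delta_n^{\cS}(T)+C\eps\int_T^\infty\gamma e^{-\gamma t}(1+t)\,dt .
\end{align*}
The last step uses \eqref{horizon} for the single component. Taking $T$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(b)]
Choose $i\ne j$ with $\lambda_{ij}=\lambda$. Let $h=\kappa_1\eps^{1/3}$, where $\kappa_1$ is a small constant, and let $T_1$ be a constant to be chosen. Consider only the epochs at which $i$ or $j$ fires. Let $E_1$ be the event that at the first of them, which occurs by time $T_1$, component $j$ fires, component $i$ does not, and $h\le d_i\le2h$. Let $E_2\subset E_1$ be the event that, moreover, at the next one:
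\begin{itemize}
\item component $i$ fires and component $j$ does not;
\item the time $s$ since the first one lies in $[h^2,2h^2]$;
\item component $j$ is farther than $\eps/4$ from the set $r_j(1-s/\theta)+\eps\mathbb Z$.
\end{itemize}
Both events are determined by the full record on $[0,T_1+1]$. Write $\Prob^n$ and $\Prob$ for their probabilities in the Stein and OU models.

We first show that $\Prob(E_1)\ge ch^\lambda$. Use the planar process $w$ from the proof of Lemma \ref{corner}, and cut the wedge to a bounded circular sector containing its starting point. The map $w\mapsto w^\lambda$ sends the sector to a half-disc. It sends the segment $\{d_j=0,\ h\le d_i\le2h\}$ to an interval of length comparable to $h^\lambda$ near the center. So planar Brownian motion leaves the sector through this segment with probability at least $ch^\lambda$.

By the theorem of Cranston and McConnell \cite{CM}, the expected lifetime of Brownian motion in a planar domain, conditioned by any positive harmonic function, is at most a universal constant times the area of the domain. By Markov's inequality we can thus choose $T_1$, independent of $h$, so that the lower bound persists when the exit must occur by time $T_1$. The drift of $w$ is the gradient of a quadratic function $U$. Its Girsanov density at the exit time is therefore
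\[
\exp\Big\{U(w_{\mathrm{exit}})-U(w_0)-\frac12\int\big(\|\nabla U\|_2^2+\Delta U\big)\,dt\Big\},
\]
which is bounded below on that event. This proves $\Prob(E_1)\ge ch^\lambda$.

Next, $\Prob(E_2\mid E_1)\ge c_2$ for large $n$, with $c_2>0$ independent of $\kappa_1$. Indeed, by Brownian scaling, component $i$ fires after a delay $s\in[h^2,2h^2]$ with probability bounded below. Component $j$ fires again in that time with probability tending to zero. Given $W_i$, the value of component $j$ without reset after the delay $s$ is Gaussian with variance at least $ch^2$, since $\Psi$ is positive definite. As $h/\eps\to\infty$, the last requirement in $E_2$ holds with conditional probability tending to $1/2$.

In the Stein model, measure time from the reset of $j$. Until $j$ fires again,
\[
X_{j;n}(s)\in r_j\Big(1-\frac s\theta\Big)-\frac1\theta\int_0^s\big(X_{j;n}(t)-r_j\big)\,dt+\eps\mathbb Z .
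\]
So $E_2$ forces $\sup_{t\le2h^2}|X_{j;n}(t)-r_j|>\theta\eps/(8h^2)$ for the process without further resets. By Doob's inequality this supremum has second moment at most $Ch^2$. Hence
\[
\Prob^n(E_2)\le Ch^6\eps^{-2}\,\Prob^n(E_1)=C\kappa_1^6\,\Prob^n(E_1).
\]
Fix $\kappa_1$ with $C\kappa_1^6\le c_2/2$. For $T\ge T_1+1$,
\[
\Delta_n^{\cR}(T)\ge\Prob(E_2)-\Prob^n(E_2)\ge c_2\Prob(E_1)-\frac{c_2}2\big[\Prob(E_1)+\Delta_n^{\cR}(T)\big].
\]
Thus $\Delta_n^{\cR}(T)\ge c\,\Prob(E_1)\ge c\,\eps^{\lambda/3}$.
\end{proof}

\section{Consequences for neural network modeling}\label{appl}
In the interpretation of \cite{TSJ}, $X_n^*$ describes the membrane potentials of $k$ leaky integrate-and-fire neurons. The amplitudes $a_n$ and $b_n$ are those of the excitatory and inhibitory postsynaptic potentials, and a set $A$ with several elements is a cluster of neurons with a common input. We keep the assumptions of Theorem \ref{upper}.

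\subsection{Spike trains and the neural code}
By \eqref{horizon} and the maximal coupling, the Stein and OU networks can be built on one probability space so that, with probability at least $1-C(1+T)\delta_n$, every neuron emits exactly the same spikes on $[0,T]$ in both. The approximation therefore remains valid for recordings of any length $T=o(1/\delta_n)$.

Suppose that the input parameters depend on a stimulus drawn from a finite set, and that the assumptions hold for each stimulus. The error probability of any decoder based on the spike trains then differs between the two models by at most $C(1+T)\delta_n$. The same bound holds for the smallest achievable error. Weak convergence does not imply this, because the best decoder changes with $n$ and could exploit ever finer features of the spike times.

\subsection{Membrane potentials and common input}
Recording the potentials at the spike times can make the two models much easier to tell apart. With symmetric jumps, a neuron that has just been reset stays close to a lattice for a time of order $\eps^{2/3}$. If a second neuron fires in that interval, the record reveals the lattice. In the OU network such a pair of spikes has probability at least of order $\eps^{\lambda/3}$, and common input lowers this exponent. It equals $2/3$ for uncorrelated inputs, equals $1/2$ when the largest correlation is $1/2$, and tends to $1/3$ as that correlation tends to one. The spike trains alone converge at rate $\delta_n$ for all of these correlations.

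\subsection{Discussion}
The lower bounds concern the dependence on the jump size. We do not claim that the linear growth in $T$ is optimal, and the constants are not uniform in $k$ or as $\Psi$ degenerates. For the full record, optimality is proved only for $a_n=-b_n$; other ratios of the amplitudes may give faster convergence.

The proofs use the fact that each neuron evolves autonomously once its input is given. Direct synaptic coupling and reversal potentials change the symmetries $S_h$ on which Proposition \ref{local} and Lemma \ref{regular}(b) rely. These models, as well as delayed resets and fluid limits, are not covered here.

\appendix
\section{Proof of Lemma \ref{free}}\label{app}
(a) Since $\Psi=\sum_A\sigma_A^2e_Ae_A^\top$ is positive definite, there are $k$ sets $A$ with $\sigma_A>0$ whose vectors $e_A$ form a basis. For each of them choose, among $N^+_{A;n}$ and $N^-_{A;n}$, the process contributing more variance. It has amplitude $\pm h$ and rate $\Lambda$, with $0<h\le\eps$ and $\Lambda h^2\ge c$. Its contribution to $e^{s/\theta}X_n(s)$ is $\pm e_A$ times the sum of the points $he^{t/\theta}$, where $t$ runs over its jump times in $[0,s]$.

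These points form a Poisson process on an interval of length $l\ge hs/\theta$, with intensity at least $\Lambda\theta e^{-1/\theta}/h$. This process is the superposition of a homogeneous Poisson process, whose mean number of points is at least $e^{-1/\theta}\Lambda s$, and an independent remainder. Put $N=\lfloor e^{-1/\theta}\Lambda s/2\rfloor$. If $N<2p$ for one of the $k$ sets, then $s/\eps^2\le C$, and we take $\tilde f=0$. Otherwise let $E$ be the event that each of the $k$ homogeneous processes has at least its number $N$ of points. Chernoff's bound gives $\Prob(E^c)\le ke^{-cs/\eps^2}$. Define $\tilde f(x)=\E_x[f(X_n(s));E]$.

A sum of $N'\ge2$ independent variables, uniform on an interval of length $l$, has an absolutely continuous unimodal density. By Fourier inversion this density is at most $C/(l\sqrt{N'})$, so its derivative has $L^1$ norm at most $C/(l\sqrt{N'})$. Split $N$ uniform points into $p$ groups of comparable size. For $m\le p$, the $m$th derivative of the density of their sum then has $L^1$ norm at most
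\[
C(l\sqrt N)^{-m}\le Cs^{-3m/2}.
\]
Conditionally on $E$, these $k$ sums are independent of each other and of all the other terms in $e^{s/\theta}X_n(s)-x$, and they act along a basis. Putting the derivatives of $\tilde f$ on their joint density proves (a).

(b) We have
\[
e^{t/\theta}X_{j;n}(t)=x_j+\theta\Gamma_{j;n}(e^{t/\theta}-1)+M(t),
\]
where, for $t\le1$, the martingale $M$ has jumps bounded by $C\eps$ and predictable variation at most $Ct$. Reaching $B$ by time $s$ requires $\sup_{t\le s}M(t)\ge\zeta-Cs$. If $Cs\le\zeta/2$, the claim follows from Bernstein's inequality for martingales. Otherwise $\zeta^2/s$ is bounded and the claim is trivial. \qed

\end{document}
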